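\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Tight lower bounds for entropy production from arbitrary bijections and from Markov trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $m$ is an involution, the Kullback-Leibler divergence between $P(s)$ and $P'(s)=P(m(s))$ is known to be at least $2w\tanh^{-1}w$, where $w$ is their total variation distance. We remove the involution hypothesis and find the best convex lower bound for every bijection $m\neq\id$. It depends only on the cycle lengths of $m$. Among maps with $m^n=\id$, the bound is attained at every $0<w<1$. It reduces to the known bound for $n=2$, tends to Vajda's bound as $n\to\infty$, and touches the latter at exactly $\lfloor(n-1)/2\rfloor$ interior points. It yields a speed limit for the nonadiabatic entropy production of finite master equations without detailed balance. We also raise the involution bound itself when $m$ reverses a Markov trajectory about its midpoint state (continuous time or an even number of steps, with states even under reversal). The tight bound for this class is strictly larger for all $0<w<1$, by a factor that tends to $3/2$ as $w\to0$ and to $2$ as $w\to1$.
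\end{abstract}
\maketitle

{\bf \emph{Introduction -}}
The second law of thermodynamics fixes the sign of the mean entropy production,
\begin{equation}
\langle\Sigma\rangle\geq0,
\end{equation}
but it does not say how much entropy a visibly irreversible process has to produce. Stochastic thermodynamics makes this a question about probability distributions. The entropy production, or its rate, can often be written as a Kullback-Leibler (KL) divergence \cite{Seifert,Schnakenberg},
\begin{equation}
\label{KL}
D(P|P')=\sum_{s\in S}P(s)\ln\frac{P(s)}{P'(s)},\quad P'(s)=P(m(s)),
\end{equation}
where $m$ is a bijection of the set of events $S$. How well one observation tells $P$ from $P'$ is measured by the total variation (TV) distance,
\begin{equation}
\label{TV}
\Delta(P,P')=\frac12\sum_{s\in S}|P(s)-P'(s)|.
\end{equation}

For an involution, $m^2=\id$, Salazar \cite{Salazar} proved the tight bound
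\begin{equation}
\label{old}
D\geq 2\Delta\tanh^{-1}\Delta .
\end{equation}
The same function is the minimum of the symmetrized KL divergence at given TV \cite{Gilardoni,Sason}. It also appears in speed limits \cite{Falasco,Dechant,Vo22,Lee} and in bounds on observables that are odd under time reversal \cite{Knotz}. For two unrelated distributions, the best bound is the smaller function of Vajda \cite{Vajda}, which was computed in \cite{Fedotov} (see also \cite{Reid}).

Two questions remain. The first concerns maps that are not involutions. As we will see, such maps describe heat exchange without microreversibility and relaxation without detailed balance. The divergence (\ref{KL}) is then no longer symmetric, and (\ref{old}) can fail. Speed limits for the nonadiabatic entropy production \cite{Shiraishi,Vo20,Lee} use general inequalities, which do not see the structure of $m$. The second question concerns time reversal itself. The bound (\ref{old}) cannot be raised for arbitrary $P$, but it makes no use of the Markov property that most models have.

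This letter answers both questions with tight bounds,
\begin{equation}
D\geq B_O(\Delta),\qquad D\geq F(\Delta).
\end{equation}
The first holds for every bijection, with $O$ the set of its cycle lengths. It contains (\ref{old}) and Vajda's bound as the cases $O=\{2\}$ and $O=\{\infty\}$. The second holds when a Markov trajectory is reversed about its midpoint state, and it is strictly stronger than (\ref{old}) for $0<\Delta<1$.

We first define $B_O$ and prove the two theorems. We then compare the bounds with one another and apply them to heat exchange, to the master equation and to trajectory observables. General measurable spaces are treated in the Appendix.

{\bf \emph{Formalism -}}
We describe a bound through its tangent lines $D\geq\lambda\Delta-c$, as is usual in the convex-duality approach to such inequalities \cite{Fedotov,Agrawal}. For $c>0$, the increasing map
\begin{equation}
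\phi(x):=e^x-1-c
\end{equation}
has two fixed points $x_-<0<x_+$. Put
\begin{equation}
\lambda_\infty(c):=x_+-x_-=e^{x_+}-e^{x_-},\quad \kappa(c):=\frac{-x_-}{\lambda_\infty}.
\end{equation}
The function $\lambda_\infty$ increases from $0$ to $\infty$. Since $e^{x_-}=\lambda_\infty/(e^{\lambda_\infty}-1)$, we have $\kappa=\lambda_\infty^{-1}\ln\int_0^1e^{\lambda_\infty y}dy$. This is the logarithm of a power mean, so $\kappa$ increases strictly from $1/2$ to $1$.

For integers $1\leq k<n$, form the list
\begin{multline}
\label{list}
(x_0,\dots,x_{n-1})=\big(u,\phi(u),\dots,\phi^{k-1}(u),\\
v,\phi(v),\dots,\phi^{n-k-1}(v)\big),
\end{multline}
where $\phi^j$ is the $j$th iterate. We show below that the two equations
\begin{equation}
\label{two}
\sum_i x_i=0,\qquad \sum_i e^{x_i}=n(1+c)
\end{equation}
have exactly one real solution $(u,v)$ with $\phi^k(u)>v$. Define
\begin{equation}
\label{lambdan}
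\lambda_{n,k}(c):=\phi^k(u)-v,\quad \lambda_n(c):=\min_{1\leq k<n}\lambda_{n,k}(c).
\end{equation}
For a nonempty set $O\subseteq\{2,3,\dots\}\cup\{\infty\}$, let
\begin{equation}
\lambda_O:=\inf_{n\in O}\lambda_n,\quad B_O(w):=\sup_{c>0}\,[\,w\lambda_O(c)-c\,].
\end{equation}
The function $B_O$ is convex and nondecreasing. We write $B_n$ when $O=\{n\}$ and $B_{\leq N}$ when $O=\{2,\dots,N\}$. A set that contains $\infty$ counts as unbounded.

{\bf \emph{Theorem 1 -}}
\emph{Let $m\neq\id$ be a bijection of a countable set $S$, and let $O$ be the set of lengths of its orbits, fixed points excluded. For every probability function $P$ on $S$, with $P'=P\circ m$,}
\begin{equation}
\label{main}
D(P|P')\geq B_O\big(\Delta(P,P')\big).
\end{equation}

\emph{(i) For this same $m$, any convex $\Phi:[0,1)\to\mathbb R$ that can replace $B_O$ in (\ref{main}) satisfies $\Phi\leq B_O$ on $(0,1)$.}

\emph{(ii) If $m^n=\id$, then $D\geq B_n(\Delta)$. For each $0<w<1$, equality holds with $\Delta=w$ for some $P$ on two cycles of length $n$.}

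\emph{(iii) $B_2(w)=2w\tanh^{-1}w$. If $O$ is unbounded, then $B_O=B_\infty$, and this is Vajda's bound.}

\emph{(iv) The minimum in (\ref{lambdan}) is attained at some $k$ with $|k-n\kappa(c)|<1$. Thus at most two values of $k$ are needed.}

\emph{Proof -}
Fix $c>0$ and let $K(a,b):=a\ln(a/b)-a+b$. This function is nonnegative, jointly convex and homogeneous of degree one. A \emph{profile} is a positive vector $(p_i)_{i\in\mathbb Z_n}$, not necessarily normalized. Its step $i\to i+1$ has log-ratio $x_i=\ln(p_i/p_{i+1})$. Define
\begin{align}
V(p)&:=\frac12\sum_i|p_i-p_{i+1}|,\\
G(p)&:=\sum_ip_i(x_i+c)=\sum_i[\,cp_i+K(p_i,p_{i+1})\,].\label{G}
\end{align}
For a normalized profile, $V=\Delta$ and $G=D+c$.

\emph{Step 1: the meaning of $\lambda_{n,k}$.} We claim that $\lambda_{n,k}$ is well defined and that
\begin{equation}
\label{program}
\lambda_{n,k}=\min\{G(p):p_0-p_k=1\}.
\end{equation}
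On a sublevel set of this problem, the entries are bounded above by (\ref{G}). Also $p_0\geq1$, and $K(a,b)\to\infty$ as $b\to0$ with $a$ bounded away from zero. Hence $p_1,p_2,\dots$ are in turn bounded away from zero. The sublevel sets are therefore compact, and a minimizer exists.

The Hessian of $G$ in a direction $h$ is $\sum_ip_i(h_i/p_i-h_{i+1}/p_{i+1})^2$. It vanishes only for $h\propto p$, and that direction changes $p_0-p_k$. So the minimizer is unique, and it is characterized by the Lagrange condition
\begin{equation}
\label{lagrange}
\frac{\partial G}{\partial p_i}=x_i-\phi(x_{i-1})=\lambda(\delta_{i0}-\delta_{ik}).
\end{equation}
Euler's identity gives $G(p)=\lambda(p_0-p_k)$. Thus $\lambda$ is the minimum value, and $\lambda>0$. The equations with $i\neq0,k$ give (\ref{list}), and the one with $i=k$ gives $\lambda=\phi^k(u)-v$. The sum of all the equations, together with $\sum_ix_i=0$, gives (\ref{two}).

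Conversely, a solution of (\ref{two}) with $\lambda:=\phi^k(u)-v>0$ defines a profile up to scale. It satisfies (\ref{lagrange}) for $i\neq0$, and then for $i=0$ because both sides sum to zero. Euler's identity shows that $p_0>p_k$. After rescaling, this profile is the unique minimizer. The claim follows.

\emph{Step 2: one peak is enough.} We claim that
\begin{equation}
\label{ratio}
\lambda_n=\min\{G(p)/V(p):p\text{ nonconstant}\}.
\end{equation}
Since $V(p)\geq p_0-p_k$, the minimizers of Step 1 have $G/V\leq\lambda_{n,k}$. It remains to prove $G(p)\geq\lambda_nV(p)$ for an arbitrary nonconstant $p$, which may have many peaks.

Call a step descending if $x_i\geq0$ and ascending otherwise. Let $k$ be the number of descending steps, so $1\leq k<n$. List them in cyclic order, with starting values $q_j$ and log-ratios $y_j$, $j\in\mathbb Z_k$. Put $H=\sum_jy_j>0$ and $t=1/(e^H-1)$. Between two consecutive descending steps the profile can only rise, so
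\begin{equation}
\label{sources}
q_j-e^{-y_{j-1}}q_{j-1}=J_j\geq0,\qquad\sum_jJ_j=V(p).
\end{equation}
Hold the $y_j$ fixed and regard (\ref{sources}) as a linear system for $q$. It is invertible because $e^{-H}\neq1$. Its solution $q^{(a)}$ for the right side $\delta_{ja}$ is an uninterrupted descent: it starts at $t+1$, takes the steps $y_a,y_{a+1},\dots,y_{a-1}$, and ends at $(t+1)e^{-H}=t$. By linearity, $q=\sum_aJ_aq^{(a)}$. The descending steps contribute $\sum_jq_j(y_j+c)$ to $G(p)$, which is linear in $q$. Their contribution is therefore at least $V(p)$ times that of the best $q^{(a)}$.

The $n-k$ ascending steps have total log-ratio $-H$. They satisfy a system of the same form, with nonpositive right sides of sum $-V(p)$. Its solution for the right side $-\delta_{ja}$ is an uninterrupted ascent from $t$ to $te^H=t+1$. So these steps contribute at least $V(p)$ times as much as the best such ascent.

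The best descent and the best ascent have matching endpoints. They join into a profile $\tilde p$ of length $n$ with $\tilde p_0-\tilde p_k=1$. Hence $G(p)\geq V(p)G(\tilde p)\geq V(p)\lambda_{n,k}$, which proves (\ref{ratio}).

\emph{Step 3: long cycles.} For $\xi=x_\pm$, the fixed-point equation gives
\begin{equation}
\label{identity}
a\Big(\ln\frac ab+c\Big)=e^\xi(a-b)+K(a,e^\xi b).
\end{equation}
We call the last term the \emph{cost} of the step. Taking $\xi_i=x_+$ on descending steps and $\xi_i=x_-$ on ascending steps, we obtain
\begin{equation}
\label{excess}
G(p)=\lambda_\infty V(p)+\sum_iK(p_i,e^{\xi_i}p_{i+1}).
\end{equation}
Thus $\lambda_n\geq\lambda_\infty$. The same computation with $(a,b)=(P(s),P'(s))$ gives $D+c\geq\lambda_\infty\Delta$ for any two distributions.

On $\mathbb Z$, consider the two-sided geometric sequence
\begin{equation}
\label{geometric}
p_i=e^{-ix_+}\ (i\geq0),\qquad p_i=e^{-ix_-}\ (i\leq0).
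\end{equation}
It has zero cost, $V=1$ and total mass
\begin{equation}
M(c)=\frac1{e^{x_+}-1}+\frac1{1-e^{x_-}}=\frac{d\lambda_\infty}{dc}.
\end{equation}
The function $M$ decreases strictly from $\infty$ to $1$. For $0<w<1$, the supremum defining $B_\infty(w)$ is therefore positive, and it is attained only at the point $c(w)$ where $M=1/w$. At this point, the normalized sequence (\ref{geometric}) has $\Delta=w$ and $D=B_\infty(w)$. So $B_\infty$ is the least KL at given TV over all pairs, which is the definition of Vajda's bound.

Now put $k=\lfloor n\kappa\rfloor$ and $l=n-k$. Keep the entries $-l\leq i\leq k-1$ of (\ref{geometric}) and close them into a cycle. Only the closing step has a cost. Both of its entries lie within a factor independent of $n$ of $e^{-n\kappa x_+}$, so this cost is $O(e^{-n\kappa x_+})$. Moreover, $V\to1$ and the mass tends to $M$. Hence $\lambda_n\to\lambda_\infty$, and $\lambda_O=\lambda_\infty$ for unbounded $O$. For $c=c(w)$, the normalized truncations satisfy
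\begin{equation}
\label{limit}
(\Delta,D)\to(w,B_\infty(w))\quad\text{as }n\to\infty.
\end{equation}

\emph{Step 4: the inequality.} For unbounded $O$, (\ref{main}) follows from Step 3. Let $O$ be bounded and $D<\infty$. On each orbit, $P$ is then either identically zero or positive. Summing $G\geq\lambda_OV$ over the orbits gives $D+c\geq\lambda_O\Delta$, since fixed points have $V=0$ and $G\geq0$. This holds for every $c>0$, which proves (\ref{main}).

If $d$ divides $n$, repeating a profile of length $d$ around a cycle of length $n$ preserves $G/V$. So $\lambda_d\geq\lambda_n$, and $m^n=\id$ implies $B_O\geq B_n$.

For $n=2$, Eqs.~(\ref{two}) give $v=-u$ and $c=\cosh u-1$, so $\lambda_2=u+\sinh u$ with $u>0$. The maximum of $w\lambda_2-c$ occurs at $w=\tanh(u/2)$ and equals $wu$. This completes (iii).

\emph{Step 5: saturation.} For unbounded $O$, (i) follows from (\ref{geometric}) or (\ref{limit}), because $\Phi$ is continuous on $(0,1)$. Let $O$ be bounded and $0<w<1$. By (\ref{ratio}), $\lambda_O(c)$ is the minimum of $(D+c)/\Delta$ over normalized nonconstant profiles with lengths in $O$. Hence $g(c)=w\lambda_O(c)-c$ is concave. It tends to $0$ as $c\to0$, because $D/\Delta\to0$ for nearly uniform profiles. It tends to $-\infty$ as $c\to\infty$, because some profile has $\Delta>w$. Since $\sup g\geq B_\infty(w)>0$, the maximum of $g$ is attained at some $c_0>0$.

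Let $\Delta_c$ be the TV of a minimizing profile at $c$. Using $g(c)\leq g(c_0)$, and then trying that profile at $c_0$, we find
\begin{equation}
c_0-c\leq w[\lambda_O(c_0)-\lambda_O(c)]\leq\frac{w(c_0-c)}{\Delta_c}.
\end{equation}
So $\Delta_c\leq w$ for $c<c_0$, and $\Delta_c\geq w$ for $c>c_0$. Let $c\to c_0$ from each side, along sequences on which the optimal pair $(n,k)$ is constant. The compactness in Step 1 gives two minimizers at $c_0$ with TV values $\Delta^-\leq w\leq\Delta^+$. Both lie on the line $D=\lambda_O(c_0)\Delta-c_0$, whose value at $w$ is $B_O(w)$.

Each of these two profiles can be placed on an orbit of $m$. Thus $\Phi$ does not exceed the line at $\Delta^\pm$, and convexity gives $\Phi(w)\leq B_O(w)$. This proves (i). If the profiles are placed on two disjoint cycles, both $D$ and $\Delta$ are linear in the mixing weights. A suitable mixture has $\Delta=w$ and $D=B_O(w)$. Taking $O=\{n\}$ completes (ii).

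\emph{Step 6: the choice of $k$.} Write $l=n-k$. For $t>0$, let $E_k^+(t)$ be the infimum of the total cost, with $\xi=x_+$, over positive chains of $k$ steps from $t+1$ to $t$. Let $E_l^-(t)$ be the infimum, with $\xi=x_-$, over positive chains of $l$ steps from $t$ to $t+1$. Both functions are nonnegative and convex. They vanish, respectively, at
\begin{equation}
t_k^+=\frac1{e^{kx_+}-1},\qquad t_l^-=\frac1{e^{l|x_-|}-1}.
\end{equation}
Summing (\ref{identity}) along each chain turns (\ref{program}) into
\begin{equation}
\label{split}
\lambda_{n,k}=\lambda_\infty+\inf_{t>0}\,[E_k^+(t)+E_l^-(t)].
\end{equation}
Let $k$ be optimal, let $p$ be its minimizer and put $t=p_k$. By (\ref{ratio}), $V(p)=1$. So $p$ consists of two monotone runs, and their costs are $E_k^+(t)$ and $E_l^-(t)$. We use two operations on a run. After each, we rescale the run so that its endpoints again differ by $1$.

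\emph{Lengthening.} Append a step of log-ratio $\xi$, which costs nothing. After rescaling, the cost has not increased and the lower endpoint is at most $t$.

\emph{Shortening.} Suppose the run has at least two steps. By (\ref{identity}), the cost of a step divided by $|p_i-p_{i+1}|$ is $|\psi(x_i)-\psi(\xi)|$, where $\psi(x)=(x+c)/(1-e^{-x})$. This ratio is read as $\infty$ at $x_i=0$. The derivative $\psi'(x)$ has the sign of $\phi(x)-x$. So, on the half-line of the same sign as $\xi$, the ratio is monotone on each side of $\xi$. Along the run, the $x_i$ are iterates of the increasing map $\phi$. They are therefore monotone and do not cross $\xi$, and the largest ratio occurs at an end of the run. Delete that end step. The remaining run is not constant, and its cost per unit variation is no larger. After rescaling, the cost has not increased and the lower endpoint is at least $t$.

Suppose $k-1\geq n\kappa$, which is equivalent to $t_{k-1}^+\leq t_{l+1}^-$. Consider the intervals
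\[
I^+=\{E_{k-1}^+\leq E_k^+(t)\},\quad I^-=\{E_{l+1}^-\leq E_l^-(t)\}.
\]
They contain $t_{k-1}^+$ and $t_{l+1}^-$, respectively, so $I^+$ is not strictly to the right of $I^-$. Shortening the descent gives a point of $I^+$ that is at least $t$. Lengthening the ascent gives a point of $I^-$ that is at most $t$. So $I^+$ is not strictly to the left of $I^-$ either. The intervals meet, and (\ref{split}) shows that $k-1$ is also optimal.

If $k+1\leq n\kappa$, the same argument with the two runs exchanged shows that $k+1$ is also optimal. Repeating these moves proves (iv). \hfill$\square$

We now return to time reversal. Write a trajectory as $s=(y_0,\gamma_+,\gamma_-)$, where $y_0$ is the state at the midpoint, $\gamma_+$ is the future, and $\gamma_-$ is the past read backwards. All three take values in standard Borel spaces. For states that are even under reversal, the involution is
\begin{equation}
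\label{swap}
m(y_0,\gamma_+,\gamma_-)=(y_0,\gamma_-,\gamma_+).
\end{equation}
We say that $P$ is \emph{Markov at the midpoint} if $\gamma_+$ and $\gamma_-$ are independent given $y_0$. This covers Markov processes in continuous time and Markov chains with an even number of steps. The initial state and the driving are arbitrary. For $b>0$, put $Z_b=b+\sinh b$ and
\begin{equation}
\label{Fparam}
F_b=\frac{2(b\cosh b-\sinh b)}{Z_b},\quad w_b=\frac{F_b/2+\cosh b-1}{Z_b}.
\end{equation}

{\bf \emph{Theorem 2 -}}
\emph{The relations $F(w_b)=F_b$ and $F(0)=0$ define an increasing convex function on $[0,1)$. Set $F(1)=\infty$. If $P$ is Markov at the midpoint and $P'$ is its image under (\ref{swap}), then}
\begin{equation}
\label{markov}
D(P|P')\geq F\big(\Delta(P,P')\big).
\end{equation}
\emph{For every $0<w<1$, equality holds with $\Delta=w$ for two steps of a stationary random walk on a circle, and $F(w)>2w\tanh^{-1}w$.}

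\emph{Proof -}
Assume $D<\infty$, so that $\Delta<1$. The state $y_0$ has the same law under $P$ and $P'$. Given $y_0$, the two laws have the form $Q\otimes R$ and $R\otimes Q$. Thus $D$ and $\Delta$ are the averages over $y_0$ of
\[
D_0=D(Q|R)+D(R|Q),\quad \Delta_0=\Delta(Q\otimes R,R\otimes Q),
\]
and $Q$ and $R$ are almost surely equivalent. Let $\rho(\eta)$, $0<\eta<1$, be the nondecreasing quantile function of $dQ/dR$ under $R$. Then $\int_0^1\rho\,d\eta=1$. With $f(\rho)=(\rho-1)\ln\rho$, we have
\begin{align}
D_0&=\int_0^1f(\rho)\,d\eta,\label{D0}\\
\Delta_0&=\frac12\iint|\rho(\eta)-\rho(\eta')|\,d\eta\,d\eta'\nonumber\\
&=\int_0^1(2\eta-1)\rho\,d\eta.\label{gini}
\end{align}

Consider the densities $Q_b(x)=(1+e^x)/(2Z_b)$ and $R_b(x)=Q_b(-x)$ on $[-b,b]$. Their ratio is $e^x$. Integrating $R_b$ shows that the quantile function is $\rho_b(\eta)=e^x$, where
\begin{equation}
\label{eta}
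Z_b(2\eta-1)=x-e^{-x}+\cosh b.
\end{equation}
For this pair, (\ref{D0}) equals $Z_b^{-1}\int_{-b}^bx\sinh x\,dx=F_b$. Since $\int xQ_b\,dx=F_b/2$, Eq.~(\ref{eta}) shows that (\ref{gini}) equals $w_b$.

Next, $f'(e^x)=x+1-e^{-x}$, so (\ref{eta}) gives
\[
f'(\rho_b(\eta))=Z_b(2\eta-1)+1-\cosh b.
\]
Integrate the tangent inequality $f(\rho)\geq f(\rho_b)+f'(\rho_b)(\rho-\rho_b)$. The constant $1-\cosh b$ drops out, and we obtain
\begin{equation}
\label{tangent}
D_0\geq F_b+Z_b(\Delta_0-w_b).
\end{equation}
As $f$ is strictly convex, the inequality is strict unless $\rho=\rho_b$ almost everywhere.

Apply (\ref{tangent}) to $\rho_{b'}$ with $b'\neq b$, exchange $b$ and $b'$, and add the two inequalities. The result is $(Z_b-Z_{b'})(w_b-w_{b'})>0$. So $w_b$ increases strictly, and by (\ref{Fparam}) it runs from $0$ to $1$. Equation~(\ref{tangent}) also gives $F(w)=\sup_b[F_b+Z_b(w-w_b)]$, so $F$ is increasing and convex. Averaging (\ref{tangent}) over $y_0$ and taking the supremum over $b$ proves (\ref{markov}).

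For saturation, start a walker uniformly on a circle of length larger than $2b$. Let it take two independent steps $X_1,X_2$ with density $Q_b$. Seen from the midpoint, the future and the past have densities $Q_b$ and $R_b$. Hence $\Delta=w_b$ and $D=F_b$.

Finally, let $\Sigma=\ln(dP/dP')$. Pairing $s$ with $m(s)$, as in \cite{Salazar}, gives $\Delta=\langle\tanh(|\Sigma|/2)\rangle$ and $D=\langle B_2(\tanh(|\Sigma|/2))\rangle$. For the walk above, $\Sigma=X_1+X_2$, so $|\Sigma|$ is not constant. Strict convexity of $B_2$ then gives $F_b>B_2(w_b)$. \hfill$\square$

{\bf \emph{Remarks -}}
(a) \emph{$B_n\geq B_\infty$, with equality at exactly $\lfloor(n-1)/2\rfloor$ points of $(0,1)$.} By (\ref{ratio}) and (\ref{excess}), $\lambda_n(c)=\lambda_\infty(c)$ exactly when some profile of length $n$ uses only the log-ratios $x_\pm$. This means $kx_++(n-k)x_-=0$ for some $k$, that is, $n\kappa(c)\in\mathbb Z$. Take $c=c(w)$. If $n\kappa\notin\mathbb Z$, then $B_n(w)\geq w\lambda_n-c>B_\infty(w)$. If $n\kappa\in\mathbb Z$, the normalized zero-cost profile satisfies
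\[
B_\infty(\Delta)\leq B_n(\Delta)\leq D=\lambda_\infty\Delta-c\leq B_\infty(\Delta).
\]
So $c=c(\Delta)$, which forces $\Delta=w$ and $B_n(w)=B_\infty(w)$. The points of contact thus correspond to the integers $n/2<k<n$. Also, $B_n\to B_\infty$ on $(0,1)$, by (\ref{limit}), the monotonicity of $B_n$ and the continuity of $B_\infty$.

(b) \emph{A bijection satisfies (\ref{old}) for all $P$ if and only if it is an involution.} By (a), $B_2>B_\infty$ on $(0,1)$. By (a) and (\ref{geometric}), every orbit of length at least $3$ carries a distribution with $D=B_\infty(\Delta)$ and $0<\Delta<1$. On three points this distribution is $P\propto(r^2,r,1)$, where $r\approx4.668$ solves $r-r^{-2}=3\ln r$. It has $\Delta\approx0.757$ and $D\approx1.372$, while $B_2(\Delta)\approx1.499$.

(c) \emph{Maps of odd order obey a stronger bound than involutions near equilibrium.} As $w\to0$,
\begin{equation}
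\label{small}
B_n(w)\sim\gamma_nw^2,\quad
\gamma_n=\begin{cases}2,&n\text{ even},\\ 2n^2/(n^2-1),&n\text{ odd}.\end{cases}
\end{equation}
Indeed, (\ref{two}) gives $\sum_i(e^{x_i}-1-x_i)=nc$. So $x_i=O(\sqrt c)$ and $\phi(x_i)=x_i+O(c)$ as $c\to0$. With $l=n-k$, it follows that $ku+lv=O(c)$ and $ku^2+lv^2\sim2nc$. Hence $\lambda_{n,k}^2\sim(u-v)^2\sim2n^2c/(kl)$, and $\lambda_n\sim2\sqrt{\gamma_nc}$. By concavity, $\lambda_n(c)/c$ is nonincreasing, so only small $c$ contribute to $B_n(w)$ for small $w$. Maximizing $2w\sqrt{\gamma_nc}-c$ gives (\ref{small}).

(d) \emph{The gain from the Markov property.} For small $b$, $F_b\sim b^2/3$ and $w_b\sim b/3$. For large $b$, $F_b=2b-2+o(1)$ and $1-w_b\sim4e^{-b}$. Therefore
\begin{equation}
\lim_{w\to0}\frac{F(w)}{B_2(w)}=\frac32,\qquad\lim_{w\to1}\frac{F(w)}{B_2(w)}=2.
\end{equation}
A midpoint is needed, since a single step of a biased walk saturates (\ref{old}) \cite{Knotz}. Conditioning on the midpoint was used in \cite{Midpoint} to express the entropy production rate as a mutual information. Formula (\ref{gini}) is the classical expression for the Gini coefficient, which is equivalent to the area under the optimal ROC curve (see \cite{Menon} for background).

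{\bf \emph{Application I: heat exchange without microreversibility -}}
Two bodies with $N$ joint energy levels start with occupations $p_i\propto\exp(-\beta_AE_i^A-\beta_BE_i^B)$. Their energies are measured before and after a unitary $U$. The outcome $i\to j$ has probability $T_{ji}p_i$, where $T_{ji}=|\langle j|U|i\rangle|^2$. It produces the entropy $\Sigma=\ln(p_i/p_j)=\beta_A\Delta E_A+\beta_B\Delta E_B$.

If $T$ is symmetric, the exchange fluctuation theorem holds \cite{Jarzynski} and $\langle\Sigma\rangle$ obeys (\ref{old}). In general, $T$ is only doubly stochastic. By Birkhoff's theorem it is a mixture of permutations $\sigma$, with weights $\alpha_\sigma$. Take
\[
S=\{(\sigma,i)\},\quad m(\sigma,i)=(\sigma,\sigma(i)),\quad P(\sigma,i)=\alpha_\sigma p_i.
\]
Then $D=\langle\Sigma\rangle$ and $\Delta=\frac12\sum_{ij}T_{ji}|p_i-p_j|$. No orbit is longer than $N$, so Theorem 1 gives
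\begin{equation}
\langle\Sigma\rangle\geq B_{\leq N}\Big(\tfrac12\big\langle|1-e^{-\Sigma}|\big\rangle\Big)
\end{equation}
for every $U$. By Remark (b), $B_2$ cannot be used here in general.

{\bf \emph{Application II: master equation without detailed balance -}}
Consider $\dot p_i=\sum_j(W_{ij}p_j-W_{ji}p_i)$ on at most $N$ states, with irreducible rates and $p_i>0$. Let $p^{\rm st}$ be the stationary state of the current rates, let $h_i=p_i/p_i^{\rm st}$, and let $z=\sum_{i\neq j}W_{ij}p_j$ be the activity. The nonadiabatic entropy production rate \cite{Hatano,Esposito} is
\begin{equation}
\dot\Sigma_{\rm na}=\sum_{i\neq j}W_{ij}p_j\ln\frac{h_j}{h_i}.
\end{equation}
The stationary flux $W_{ij}p_j^{\rm st}$ is balanced at each state. It is therefore a sum of constant flows $\alpha_C$ around simple directed cycles $C$ \cite{Kalpazidou}. To obtain them, follow edges of positive flux until a state repeats, subtract the smallest flux on the resulting cycle, and iterate.

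Let $S=\{(C,j):j\in C\}$, let $m$ advance $j$ along $C$, and put $P(C,j)=\alpha_Ch_j/z$. This $P$ is normalized, and
\begin{equation}
D=\frac{\dot\Sigma_{\rm na}}z,\quad \Delta=w:=\frac1{2z}\sum_{i\neq j}W_{ij}p_j^{\rm st}|h_j-h_i|.
\end{equation}
Since $\dot p_i=\sum_jW_{ij}p_j^{\rm st}(h_j-h_i)$, the speed $\nu=\frac12\sum_i|\dot p_i|$ is at most $zw$. With $O$ the set of cycle lengths used, Theorem 1 gives
\begin{equation}
\label{master}
\dot\Sigma_{\rm na}/z\geq B_O(w)\geq B_{\leq N}(\nu/z).
\end{equation}
Under detailed balance one can take $O=\{2\}$. Then $\dot\Sigma_{\rm na}$ is Schnakenberg's rate, $zw$ is the sum of the absolute edge currents, and the first inequality is the master-equation bound of \cite{Salazar,Dechant,Vo22}.

A one-way ring with unit rates has $z=1$, $P=p$ and $\nu=w$. By Theorem 1(i), $B_{\leq N}$ is therefore the best convex function of $\nu/z$ in (\ref{master}) for networks with at most $N$ states.

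For a driven process of duration $\tau$, put $A=\int_0^\tau z\,dt$ and $\ell=\Delta(p(0),p(\tau))$. Jensen's inequality and $\ell\leq\int_0^\tau\nu\,dt$ give the speed limit
\begin{equation}
\Sigma_{\rm na}\geq A\,B_{\leq N}(\ell/A).
\end{equation}
Speed limits of this form were derived in \cite{Lee} from inequalities valid for all pairs of distributions, a route that gives at best $B_\infty$. By the argument of Remark (a), $B_{\leq N}$ is strictly larger at all but finitely many points of $(0,1)$.

{\bf \emph{Application III: trajectory observables -}}
Let $P$ be Markov at the midpoint and let $\Sigma=\ln(dP/dP')$. This is the total entropy production in a steady state, and also under a time-symmetric protocol that restores the initial distribution \cite{Seifert}. Any observable with $Y\circ m=-Y$ and $|Y|\leq1$ has $|\langle Y\rangle|\leq\Delta$, with equality for $Y=\mathrm{sign}\,\Sigma$. Theorem 2 gives
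\begin{equation}
\langle\Sigma\rangle\geq F(|\langle Y\rangle|).
\end{equation}
For these processes, this strengthens the bounds of \cite{Salazar,Knotz}, which have $B_2$ in place of $F$. For example, $b=2$ corresponds to $\langle Y\rangle\approx0.614$, where the bound rises from $0.878$ to $1.385$.

The smallest probability of error in guessing the direction of time is $\epsilon=(1-\Delta)/2$. By Remark (d), at large entropy production
\begin{equation}
\epsilon\geq\big(2/e+o(1)\big)\,e^{-\langle\Sigma\rangle/2},
\end{equation}
whereas (\ref{old}) allows errors of order $e^{-\langle\Sigma\rangle}$.

{\bf \emph{Discussion and Conclusions -}}
The bound (\ref{old}) is the first member of a family indexed by cycle lengths, and Vajda's bound is the limit of that family. The main step is the reduction of an arbitrary distribution on a cycle to distributions with one peak. This step uses only linearity at fixed likelihood ratios, so it applies to any $f$-divergence. For $2<n<\infty$, the slopes of $B_n$ are given by the two equations (\ref{two}), and we do not have a closed form.

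For time reversal, the Markov property at a single instant already rules out saturation of (\ref{old}) away from equilibrium. The resulting bound $F$ is tight for the whole class of Theorem 2, which includes discrete time. We make no claim of tightness for narrower classes of dynamics. We also leave open the quantum analogue of Theorem 1, in which $\rho$ is compared with $U\rho U^\dagger$ and the two states do not commute.

{\bf \emph{Appendix -}}
Inequality (\ref{main}) holds on any measurable space, for a bijection $m$ that is measurable in both directions and $P'(E)=P(m(E))$. For unbounded $O$, apply (\ref{identity}) to the densities of $P$ and $P'$ and integrate.

For bounded $O$, we have $m^r=\id$ for some $r$. The finite measure $\mu(E)=\sum_{j=0}^{r-1}P(m^j(E))$ is invariant under $m$. If $p=dP/d\mu$, then $P'$ has density $p'=p\circ m$, and
\begin{multline}
D+c-\lambda_O\Delta\\
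=\int\Big[K(p,p')+cp-\frac{\lambda_O}2|p-p'|\Big]d\mu.
\end{multline}
By invariance, the integrand may be replaced by its average over the $r$ iterates of $m$. At each point this is an average over one orbit, which is nonnegative by Step 4.

\end{document}
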